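# Design-Insensitive Significance Tests: The Cube-Root Detection Boundary of the Gradient Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based significance tests for neural networks ask whether $\zeta_j=\int(\partial f_\star/\partial x_j)^2\,dP$ vanishes. Fallahgoul (2025) poses this problem for targets in $H^s([-1,1]^d)$, $s>d/2$, with a design density that is bounded above but not below. We determine how large $\zeta_j$ must be before any test can detect it under these conditions. First, we prove sharp interpolation inequalities that hold uniformly over all such designs, including a version for ReLU networks with arbitrary weights. Second, we show that the minimax detection boundary is
$$n^{-\min\{1/3,\ 4(s-1)/(4s+d)\}},$$
up to a factor $(\log n)^{1/6}$ at three exceptional pairs $(s,d)$. For $d\ge4$ the boundary is therefore $n^{-1/3}$, whatever the smoothness and the dimension. An optimal test needs no knowledge of the design density. Third, we show that the minimax rate for estimating $\zeta_j$ is $n^{-1/3}$ whenever $s\ge3$.

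## 1 Introduction

A fitted neural network does not say which of its inputs matter. A common way to find out is to differentiate the network with respect to one input and average the squared derivative over the covariate distribution $P$. Horel and Giesecke (2020) built a significance test on this statistic for shallow sigmoid networks, and Fallahgoul, Franstianto and Lin (2024) carried it over to multilayer perceptrons.

Fallahgoul (2025), drawing on Farrell, Liang and Misra (2021), proposed weaker assumptions. The weights are unrestricted, and the target has Sobolev smoothness $s>d/2$. The only quantitative condition on $P$ is an upper bound on its density, which enters through the approximation lemma. This is a natural setting for prediction, where the usual rates in $L^2(P)$ need no lower bound on the density (Györfi et al., 2002). It is less clear what survives for derivatives. The delta-method argument in that paper bounds $\int(\partial g/\partial x_j)^2dP$ by $\|g\|_{L^2(P)}^2$, which fails for oscillating $g$. The classical repair by interpolation requires a density bounded away from zero.

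This paper asks what can be achieved in that setting by any method: *if the design density is only bounded above, how small a value of $\zeta_j$ can be detected?* The answer has three parts. First, the gradient statistic is controlled by the $L^2(P)$ norm uniformly over designs, with a sharp exponent that stops improving once $s>3/2$ (Theorem 1). Second, the detection boundary is the larger of $n^{-1/3}$ and the boundary for the uniform design (Theorem 2). This is our main result. Third, the same cube root limits the estimation of $\zeta_j$ (Theorem 3).

The obstruction is simple. Suppose $P$ puts mass $\delta$ on an isolated slab of width $\delta$. A unit slope across the slab adds $\delta$ to $\zeta_j$, but only about $\delta^3$ to the squared $L^2(P)$ norm. It is invisible when $n\delta^3$ is small. The work lies in showing that no other geometry is worse, although the design may contain thin pieces of every shape and scale. Inserting the optimal prediction rate into Theorem 1 gives only $n^{-2s/(3(2s+d))}$. To remove the dimension, we apply the inequality on a nested family of subspaces of finite codimension. The resulting eigenvalue bounds produce a single linear estimator of the derivative.

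The closest earlier result is due to Comminges and Dalalyan (2013). For the uniform design, they obtain the boundary $n^{-4(s-1)/(4s+d)}$ for this hypothesis, with its exact constant. We show that their rate extends to all bounded densities when $s<(d+12)/8$, and fails by a power of $n$ when $s>(d+12)/8$. The classical theory of derivative estimation assumes a density bounded below (Stone, 1982), and that of average derivatives assumes a smooth density (Härdle and Stoker, 1989). Gaïffas (2005) treats pointwise regression when the density vanishes at a prescribed rate. Aronow and Lopatto (2026) study a different quadratic functional, the noise variance, under rough designs.

Our inequalities also relate to work in analysis. Weighted Gagliardo–Nirenberg inequalities are available for structured weights, such as power and Muckenhoupt weights (Duarte and Drumond Silva, 2022; Castro, 2026). Chernozhukov et al. (2026, Lemma 5) bound the mean-square derivative of a prediction error by integrating by parts against a positive, differentiable conditional density. Here the weight is any bounded measurable function, for example the indicator of an arbitrary set.

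Several tools are borrowed. Working on intervals of monotonicity is familiar from Glaeser-type inequalities (Ghisi and Gobbino, 2013), and the control of quadratic variation by a Besov norm goes back to Peetre (1976). Counting eigenvalues through subspaces of finite codimension is in the tradition of Birman and Solomyak (1967). Our estimators follow the minimax linear approach of Donoho (1994) and Hirshberg and Wager (2021). No theorem of Fallahgoul (2025) is used.

Section 2 describes the model and the statistic. Section 3 states the results, and Section 4 concludes. The appendices contain all proofs.

## 2 Design-Insensitive Framework and Preliminaries

### 2.1 Regression Framework

We observe $n$ independent copies of $(X,Y)$, where $X\in\mathcal X=[-1,1]^d$ and
$$Y=f_\star(X)+\varepsilon .$$

**Assumption 1 (Data Generation).**

a. The law $P$ of $X$ has a Lebesgue density bounded by $D$, where $D>2^{-d}$.

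b. The error is independent of $X$, with mean zero, variance $\sigma^2$, and $\mathbb E\varepsilon^4\le\bar\sigma^4$.

Both $P$ and $\sigma$ are unknown. We fix a coordinate $j$ and write $\partial=\partial/\partial x_j$. The norms of $L^2(P)$ and of the empirical measure are $\|\cdot\|_P$ and $\|\cdot\|_n$.

### 2.2 Regularity Conditions

View $\mathcal X$ as a subset of the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, whose Lebesgue $L^2$ norm is $\|\cdot\|_2$. With orthonormal Fourier coefficients $\hat g_k$ and $|k|=\max_i|k_i|$, set
$$\|g\|_{H^s}^2=\sum_{k\in\mathbb Z^d}\max(1,|k|)^{2s}|\hat g_k|^2 .$$
Every function in $H^s(\mathcal X)$ has a periodic extension of comparable norm, so this convention imposes no boundary condition. Let $\mathcal V_K$ be the space of real trigonometric polynomials with frequencies $|k|\le K$, and let $\Pi_K$ be the projection onto it.

**Assumption 2 (Regularity).** For some $s>\max\{1,d/2\}$ and $R>0$:

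a. $\|f_\star\|_{H^s}\le R$;

b. $|\partial f_\star|\le R$ almost everywhere on $\mathcal X$.

Fallahgoul (2025) also assumes a bounded gradient. Our test does not need part b. Below, $c$ and $C$ are positive constants that depend only on $(s,d,D,R,\bar\sigma)$ unless stated otherwise, and $n$ is sufficiently large. A supremum without a subscript ranges over all laws satisfying Assumptions 1 and 2.

### 2.3 Hypothesis Testing Framework

Let $\mathcal T_j[g]=\int(\partial g)^2dP$ and $\zeta_j=\mathcal T_j[f_\star]$. We test
$$H_0:\zeta_j=0\qquad\text{against}\qquad H_1(\rho):\zeta_j\ge\rho .$$
The detection boundary is the smallest order of $\rho$ at which both error probabilities can be made uniformly small.

**Remark 1.** If the support of $P$ is disconnected, $H_0$ allows $f_\star$ to depend on $x_j$. Our test is valid on this whole null. The lower bounds for testing use only $f_\star=0$ under the null, so they also apply to the narrower hypothesis that $f_\star$ does not depend on $x_j$.

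### 2.4 Estimation Framework and Implementation

For $K=2^J$ with $J\ge1$, put
$$\tau=K^{2-2s},\qquad Tg=\partial\Pi_Kg,\qquad Sg=(g(X_1),\dots,g(X_n)),\qquad [u]_n^2=\|u\|_n^2+\tau\|u\|_2^2 .$$
A linear map $W:\mathbb R^n\to\partial\mathcal V_K$ turns the response vector $\mathbf Y$ into an estimate of the derivative. Define its worst-case squared bias $\beta(W)$ and a positive semidefinite matrix $M_W$ by
$$\beta(W)=\sup_{\|g\|_{H^s}\le1}[WSg-Tg]_n^2,\qquad y^\top M_Wy=[Wy]_n^2 .$$
With $\|\cdot\|_F$ the Frobenius norm, our statistic is
$$\hat W=\arg\min_W\{\beta(W)+\|M_W\|_F\},\qquad
\hat\zeta_j=\big(\mathbf Y^\top M_{\hat W}\mathbf Y-\hat\sigma^2\operatorname{tr}M_{\hat W}\big)_+ . \tag{2.1}$$
Here $\hat\sigma^2$ is the residual mean square from regressing $\mathbf Y$ on $\mathcal V_{K'}$, where $K'$ is the largest integer with $(2K'+1)^d\le n/2$.

The minimization is a finite-dimensional, strictly convex and coercive problem that involves only the covariates. Moreover, $\hat W\mathbf Y=\partial\hat f$ for some $\hat f\in\mathcal V_K$, which is a one-hidden-layer cosine network. Thus $\hat\zeta_j$ is the sample gradient statistic of a network, with a ridge term added and the contribution of the noise removed.

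## 3 Inference for Design-Insensitive Tests

### 3.1 Continuity of the Gradient Statistic

**Theorem 1 (Design-Insensitive Interpolation).** *Let $Q$ be any measure on $\mathbb T^d$ with density at most $D$, and let $g\in H^s$.*

*a. If $s>3/2$, then*
$$\int(\partial g)^2dQ\le C\,\|g\|_Q^{2/3}\,\|g\|_{H^s}^{4/3}.$$

*b. If $s>1$ and $\vartheta=\min\{2/3,\,1-1/s\}$, then*
$$\int|\partial g|\,dQ\le C\,\|g\|_Q^{\vartheta}\,\|g\|_{H^s}^{1-\vartheta}.$$

*In neither inequality can the exponent of $\|g\|_Q$ be increased, even on the unit ball of $H^s$.*

For Lebesgue measure, the exponent in part a would be $2-2/s$. Uniformly over designs, smoothness beyond $3/2$ brings no gain.

Networks with unrestricted weights do not lie in a Sobolev ball, and $\mathcal T_j$ is not continuous on them. Under the uniform design, three ReLU units form a tent in $x_j$ of height one and width $\delta$, with $\|g\|_P^2\asymp\delta$ and $\mathcal T_j[g]\asymp1/\delta$. Clipping restores continuity. Let $\mathcal T_j^R[g]=\int\min\{(\partial g)^2,R^2\}\,dP$.

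**Proposition 1 (Networks with Arbitrary Weights).** *Let Assumptions 1 and 2 hold with $s>3/2$. Every ReLU network $g$ with $L_d$ hidden layers of width $H$ satisfies*
$$\big(\mathcal T_j^R[g]^{1/2}-\zeta_j^{1/2}\big)^2\le C\big((H+1)^{L_d}\,\|g-f_\star\|_P\big)^{2/3}.$$

The clipped statistic of a trained network is therefore consistent whenever $(H+1)^{L_d}\|g-f_\star\|_P\to0$, however the network was trained. For one hidden layer the bound has the right order. With $f_\star=0$ and uniform $P$, a sum of $m$ disjoint tents of slope $R$ and width $\delta$ has $H=3m$, $\mathcal T_j^R[g]\asymp m\delta$ and $\|g\|_P^2\asymp m\delta^3$.

### 3.2 The Detection Boundary

Define
$$\rho_n=n^{-\min\{1/3,\ 4(s-1)/(4s+d)\}}.$$
The two exponents agree when $s=(d+12)/8$, which Assumption 2 permits only for $d\le3$. At these three points put $\bar\rho_n=\rho_n(\log n)^{1/6}$. Otherwise put $\bar\rho_n=\rho_n$.

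**Theorem 2 (Detection Boundary).** *Let $\alpha\in(0,1)$.*

*a. Choose $K$ so that $\tau\asymp\bar\rho_n$. There is a constant $C_0$ such that*
$$\sup\mathbb E\big(\hat\zeta_j^{1/2}-\zeta_j^{1/2}\big)^2\le C_0\bar\rho_n .$$
*The test that rejects when $\hat\zeta_j>C_0\bar\rho_n/\alpha$ has level $\alpha$. Its power is at least $1-\alpha$ on $H_1(4C_0\bar\rho_n/\alpha)$.*

*b. There is $c_\alpha>0$ such that, for every test, the size and the maximal type II error on $H_1(c_\alpha\rho_n)$ sum to at least $1-\alpha$. This remains true if $P$ and the error law are known.*

*c. There is a single design $P$, with a positive density that does not depend on $n$, for which the conclusion of part b holds on $H_1\big(c_\alpha n^{-1/3}(\log n)^{-4(s-1)}\big)$.*

For $d\ge4$, the condition $s>d/2$ implies $s>(d+12)/8$. The boundary is then exactly $n^{-1/3}$ throughout the model, while under the uniform design its exponent tends to one as $s$ grows. Part c shows that the cube root does not come from letting the design change with $n$.

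Some bound on the density is needed. If all the mass may sit on a slab of width $\delta\to0$, a fixed slope across the slab keeps $\zeta_j$ constant while $\|f_\star\|_P\to0$. Absolute continuity alone therefore permits no uniformly consistent test.

### 3.3 Estimation of the Significance Parameter

Let $\kappa_n=n^{-\vartheta/2}=n^{-\min\{1/3,\ (s-1)/(2s)\}}$.

**Theorem 3 (Estimation Rate).** *With the infimum taken over all estimators,*
$$c\,\kappa_n\le\inf_{\tilde\zeta}\ \sup\mathbb E|\tilde\zeta-\zeta_j|\le C\kappa_n .$$

The exponent $(s-1)/(2s)$ is the one that classical interpolation suggests for a density bounded below. The theorem shows that dropping the lower bound leaves this exponent intact up to $s=3$ and caps it at $1/3$ afterwards. For $d\ge6$, detection and estimation both have rate $n^{-1/3}$ for every $s>d/2$. In particular, no amount of smoothness makes a network statistic uniformly root-$n$ consistent for $\zeta_j$ in this model.

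**Remark 2.** The cube-root lower bounds hold for every error density whose square root lies in $H^1(\mathbb R)$. They therefore persist when $Y$ is required to be bounded.

## 4 Conclusion

An upper bound on the design density is enough for gradient-based significance testing, but it changes the rates. Effects of smaller order than $n^{-1/3}$ cannot be detected uniformly, however smooth the target is. In four or more dimensions, effects above a constant multiple of $n^{-1/3}$ can always be detected once $s>d/2$.

Some questions remain. Our bounds differ by $(\log n)^{1/6}$ at the three points $s=(d+12)/8$, $d\le3$. The critical value depends on the constants of the model, and we have not attempted a sharp calibration. We also do not know whether the clipped statistic of a suitably trained ReLU network attains the boundary.

## Appendix A. Proof of Theorem 1

**Part a.** By (E.1), $b(g)\le C\|g\|_{H^s}$ when $s>3/2$. Apply Lemma E.1 and minimize over $\delta$.

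**Part b.** First let $g$ be a trigonometric polynomial. Restrict $g$ and the density $q$ of $Q$ to a circle in direction $j$ on which $g$ is not constant. Let $I$ be an arc between consecutive zeros of $g'$, and put
$$m_I=\max_I|g'|,\qquad e_I=\int_Ig^2q,\qquad v_I=\int_I(g''')^2 .$$
Split $I$ according to whether $|g|\le t$. Since $g$ is monotone on $I$,
$$\int_I|g'|q\le 2Dt+m_Ie_I/t^2\qquad\text{for all }t>0 .$$
By Rolle's theorem $g''$ vanishes somewhere in $I$. Hence $|g''|\le(|I|v_I)^{1/2}$ on $I$, and $m_I\le|I|^{3/2}v_I^{1/2}$. Minimizing over $t$ gives
$$\int_I|g'|q\le C(m_Ie_I)^{1/3}\le C|I|^{1/2}v_I^{1/6}e_I^{1/3}.$$
Hölder's inequality with exponents $2,6,3$, first over arcs and then over circles, yields
$$\int|\partial g|\,dQ\le C\|\partial^3g\|_2^{1/3}\|g\|_Q^{2/3}.\tag{A.1}$$
By approximation, this proves the claim for $s\ge3$.

For $1<s<3$, normalize $\|g\|_{H^s}=1$ and put $e=\|g\|_Q\le\sqrt D$. Apply (A.1) to $\Pi_Kg$ and (F.1) to the remainder. For every $K\ge1$,
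$$\int|\partial g|\,dQ\le CK^{1-s}+CK^{1-s/3}\big(e+\sqrt D K^{-s}\big)^{2/3}.$$
Take $K=(\sqrt D/e)^{1/s}$, or let $K\to\infty$ if $e=0$.

**Sharpness.** In Lemma E.6(a), fix $h$ and let $\delta\to0$. Both left-hand sides are at least $c\delta$, while the $L^2(P)$ norm is at most $C\delta^{3/2}$. Neither exponent can therefore exceed $2/3$. Lemma E.6(b) shows that the exponent in part b cannot exceed $1-1/s$. ∎

## Appendix B. Proof of Proposition 1

Put $N=(H+1)^{L_d}$. On a segment in direction $j$, each layer splits each affine piece into at most $H+1$ pieces. Thus $g$ has at most $N$ pieces there.

Let $f$ be a trigonometric polynomial, and write $u=(g-f)'$ along the segment. Discard the pieces on which $u\equiv0$, and cut the others at the zeros of $u$. On a resulting interval $I$, put $m_I=\min\{\sup_I|u|,2R\}$.

Where $|g-f|>\delta m_I$, we have $\min\{u^2,4R^2\}\le\delta^{-2}(g-f)^2$. Elsewhere we use $\min\{u^2,4R^2\}\le m_I|u|$ and the monotonicity of $g-f$. With $p$ the density of $P$, this gives
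$$\int_I\min\{u^2,4R^2\}\,p\le2D\delta m_I^2+\delta^{-2}\int_I(g-f)^2p .$$
If $u$ tends to zero at an endpoint of $I$, then $m_I$ is at most an increment of $f'$ within $\bar I$, because $g'$ is constant on $I$. Otherwise $I$ is a whole piece. Hence $\sum_Im_I^2\le4R^2N+V(f')$, with $V$ defined in Appendix E.

Integrating over segments and using (E.1) and (E.2),
$$\int\min\{(\partial g-\partial f)^2,4R^2\}\,dP\le C\delta\big(N+\|f\|_{H^s}^2\big)+\delta^{-2}\|g-f\|_P^2 .$$
By approximation this holds for $f=f_\star$. Minimizing over $\delta$ bounds the left side by $C(N\|g-f_\star\|_P)^{2/3}$.

Let $\psi$ be $\partial g$ clipped to $[-R,R]$. Since $|\partial f_\star|\le R$, the left side dominates $\|\psi-\partial f_\star\|_P^2$. The triangle inequality completes the proof. ∎

## Appendix C. Proof of Theorem 2

**Step 1: The value of the convex program.** Let $a=\max\{4s-6,1/4\}$. The choice $\tau\asymp\bar\rho_n$ gives
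$$K^{6s-6}\le Cn,\qquad K^{2s+d/2}\le Cn .$$
We have $d+2s-2<2s+d/2$ if $d\le3$, and $d+2s-2<6s-6$ if $d\ge4$. Hence $K^d/\tau\le Cn^{1-\eta}$ for some $\eta\in(0,1)$.

Put $\Sigma=K^{2+a}\big(\sum_{l=0}^{J-1}2^{l(d-2a)}\big)^{1/2}$. There are three cases.

- If $s>(d+12)/8$, then $a=4s-6>d/2$ and $\Sigma\le C\tau^{-2}$.
- If $s=(d+12)/8$, then $a=4s-6=d/2$ and $\Sigma\le C\tau^{-2}\sqrt{\log n}$.
- If $s<(d+12)/8$, then $a<d/2$ and $\Sigma\le CK^{2+d/2}$.

In each case $K^{2+a}\le\Sigma\le Cn\tau$, so Lemma E.5 applies.

Write $M=M_{\hat W}$ and $\Delta=\beta(\hat W)+\|M\|_F$. The lemma gives $\Delta\le C\tau$ with probability at least $1-Cn^{-3}$. On every sample, $\Delta\le\beta(0)\le CK^d\le Cn$ by (F.2). Since $\tau\ge cn^{-1/3}$,
$$\mathbb E\Delta^2\le C\tau^2.\tag{C.1}$$

**Step 2: The noise variance.** Let $\boldsymbol\varepsilon$ be the vector of errors. For every fixed symmetric matrix $B$, Assumption 1 gives
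$$\mathbb E(\boldsymbol\varepsilon^\top B\boldsymbol\varepsilon-\sigma^2\operatorname{tr}B)^2\le C\|B\|_F^2.\tag{C.2}$$
We have $\hat\sigma^2=\mathbf Y^\top\Omega\mathbf Y/\operatorname{tr}\Omega$, where $\Omega$ is the projection onto $(S\mathcal V_{K'})^\perp$ and $\operatorname{tr}\Omega\ge n/2$.

Put $e=\|f_\star-\Pi_{K'}f_\star\|_n^2$. Then $|\Omega Sf_\star|^2\le ne$. Also $e\le C$ by (F.2), and $\mathbb Ee\le Cn^{-2s/d}\le C/n$ by (F.1). Expanding the quadratic form and conditioning on the covariates,
$$\mathbb E(\hat\sigma^2-\sigma^2)^2\le C\,\mathbb E(e^2+e/n+1/n)\le C/n.\tag{C.3}$$

**Step 3: The stochastic error.** Put $F=Sf_\star$ and $z=F^\top MF$. Then $\hat\zeta_j=(z+\xi_1+\xi_2)_+$, where
$$\xi_1=2F^\top M\boldsymbol\varepsilon,\qquad
\xi_2=\boldsymbol\varepsilon^\top M\boldsymbol\varepsilon-\hat\sigma^2\operatorname{tr}M .$$
Consequently
$$|\hat\zeta_j^{1/2}-z^{1/2}|\le|\xi_1|/z^{1/2}+|\xi_2|^{1/2}.$$
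If $z=0$, then $\xi_1=0$ and the first term is read as zero.

Given the covariates, the second moment of $\xi_1$ is $4\sigma^2F^\top M^2F\le4\sigma^2\Delta z$. Also $\operatorname{tr}M\le\sqrt n\,\Delta$, so (C.1)–(C.3) and the Cauchy–Schwarz inequality give $\mathbb E|\xi_2|\le C\tau$. Therefore $\mathbb E(\hat\zeta_j^{1/2}-z^{1/2})^2\le C\tau$.

**Step 4: The remaining error.** Put $u=Tf_\star$. By the definitions and (F.1),
$$|z^{1/2}-[u]_n|\le R\sqrt\Delta,\qquad \big|[u]_n-\|u\|_n\big|\le R\sqrt\tau,\qquad \big|\|u\|_P-\zeta_j^{1/2}\big|\le R\sqrt{D\tau}.$$
By (F.2),
$$\mathbb E(\|u\|_n-\|u\|_P)^2\le\frac{\operatorname{Var}(\|u\|_n^2)}{\|u\|_P^2}\le\frac{\|u\|_\infty^2}n\le\frac{CK^d}n\le C\tau ,$$
where the left side is zero if $\|u\|_P=0$. Together with Step 3, this proves the risk bound in part a. The level and the power follow from Markov's inequality.

**Step 5: The cube-root lower bounds.** Fix an admissible Gaussian error law with $\sigma>0$. In Lemma E.6(a), take $I=(-w,w)$ and $\delta=c'n^{-1/3}$, with $c'$ small in terms of $\alpha$. By (F.3), the laws of the sample under $0$ and under $f_I$ are within $\alpha$ in total variation. Since $\mathcal T_j[f_I]\ge c_\alpha n^{-1/3}$, part b follows when $\rho_n=n^{-1/3}$.

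For part c, place disjoint intervals $I_k$ of half-length $w/(4k^2)$ in $(-w,w)$, with $\delta_k=2^{-k}$, for all large $k$. This defines one design. Given $n$, use $f_{I_k}$ for the first $k$ with $\delta_k\le c'n^{-1/3}$. Then $k\asymp\log n$, and Lemma E.6(a) gives the stated separation.

**Step 6: The other lower bound.** This is the standard mixture argument (Ingster and Suslina, 2003; Comminges and Dalalyan, 2013). Take $P$ uniform and $K=\lceil n^{2/(4s+d)}\rceil$. Divide $\mathcal X$ into $K^d\le n$ equal cubes with centers $z_k$. For a nonzero smooth $\varphi$ supported in $(-1,1)^d$, put
$$\varphi_k=tK^{-s}\varphi(K(\cdot-z_k)),\qquad f_\omega=\sum_k\omega_k\varphi_k,\qquad\omega_k\in\{-1,1\}.$$
For small $t$, every $f_\omega$ satisfies Assumption 2, by interpolation between integer Sobolev norms. Moreover $\mathcal T_j[f_\omega]=ct^2K^{2-2s}$.

Given the covariates, the chi-square divergence of the uniform mixture over $\omega$ from the law under $f_\star=0$ equals
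$$\prod_k\cosh(|S\varphi_k|^2/\sigma^2)-1\le e^Z-1,\qquad Z=\sum_k\frac{|S\varphi_k|^4}{2\sigma^4}.$$
The number of observations in a cube has second moment at most $2(n/K^d)^2$. Hence $\mathbb EZ\le Ct^4n^2K^{-4s-d}\le Ct^4$. The total variation distance is at most
$$\mathbb E\min\{1,(e^Z-1)^{1/2}\}\le C\,\mathbb E\sqrt Z\le Ct^2 .$$
Taking $t$ small completes part b. ∎

## Appendix D. Proof of Theorem 3

Splitting the sample changes only constants, so assume that we have two independent samples of size $n$. For any bounded $\psi$,
$$\zeta_j=2\int\psi\,\partial f_\star\,dP-\|\psi\|_P^2+\|\psi-\partial f_\star\|_P^2.\tag{D.1}$$
We use the first sample to make the last term small, and the second to estimate the other two.

**Step 1: A pilot estimate.** Choose $K=2^J$ with $\tau\asymp\kappa_n$. Then $K^{4s}\le Cn$ and $K^{6s-6}\le Cn$. Since $d<2s$, we have $K^d/\tau\le Cn^{1-1/(2s)}$.

Let $a=\max\{4s-6,1/4\}$. The quantity $K^{2+a}\sum_{l<J}2^{l(d-a)}$ is at most $C\tau^{-2}$ if $a>d$, and at most $CJK^{2+d}$ if $a\le d$. In both cases it is at most $Cn\tau$, so Lemma E.5 applies.

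Let $\tilde W$ minimize $\beta(W)+\operatorname{tr}M_W$ on the first sample. Given the covariates, the mean of $[\tilde W\mathbf Y-Tf_\star]_n^2$ is at most $R^2\beta(\tilde W)+\sigma^2\operatorname{tr}M_{\tilde W}$. On the event of Lemma E.5 this is at most $C\tau$, and $\|\cdot\|_P^2\le2[\cdot]_n^2$ on $\mathcal V_K$.

Let $\psi$ be $\tilde W\mathbf Y$ clipped to $[-R,R]$. Clipping does not increase the distance to $\partial f_\star$, and it bounds that distance by $2R$ off the event. With (F.1), we obtain
$$\mathbb E\|\psi-\partial f_\star\|_P^2\le C\kappa_n.\tag{D.2}$$
From now on we condition on $\psi$, and all sample quantities refer to the second sample.

**Step 2: The linear term.** Put $K_1=\kappa_n^{-1/(s-1)}\le n^{1/(2s)}$ and
$$\ell(g)=\int\psi\,\partial\Pi_{K_1}g\,dP,\qquad \ell_n(g)=\frac1n\sum_i\psi(X_i)\,\partial\Pi_{K_1}g(X_i).$$
By (F.1),
$$\Big|\ell(g)-\int\psi\,\partial g\,dP\Big|\le C\kappa_n\|g\|_{H^s}.\tag{D.3}$$
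Let $\Delta$ be the norm of $\ell_n-\ell$ in the dual of $H^s$. Expanding in the Fourier basis and using $K_1^d\le n^{d/(2s)}$,
$$\mathbb E\Delta^2\le\frac Cn\sum_{|k|\le K_1}\max(1,|k|)^{2-2s}\le\frac{C\log n}n\big(1+\kappa_n^2K_1^d\big)\le C\kappa_n^2 .$$

Put $\|g\|_*^2=\|g\|_{H^s}^2+|Sg|^2$, and take the set $A$ of Lemma E.3 with $\eta=1/3$. By the Cauchy–Schwarz inequality, $\int_{A^c}|\partial g|\,dP\le Cn^{-1/3}\|g\|_{H^s}$. On the event of that lemma, Theorem 1(b) for the restriction of $P$ to $A$ gives
$$\int_A|\partial g|\,dP\le Cn^{-\vartheta/2}\|g\|_*=C\kappa_n\|g\|_* .$$
Let $\Gamma$ be the norm of $\ell_n$ dual to $\|\cdot\|_*$. We have shown that $\Gamma\le C\kappa_n+\Delta$ on this event. On every sample, $\Gamma\le C+\Delta$. Hence $\mathbb E\Gamma^2\le C\kappa_n^2$.

**Step 3: The estimator.** By the Riesz representation theorem, there is $h$ with $\|h\|_*=\Gamma$ and
$$\ell_n(g)=\langle h,g\rangle_{H^s}+(Sh)^\top Sg\qquad\text{for all }g .$$
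It depends only on $\psi$ and the covariates. Define $\tilde\zeta=2(Sh)^\top\mathbf Y-\|\psi\|_n^2$. The difference
$$(Sh)^\top\mathbf Y-\ell_n(f_\star)=(Sh)^\top\boldsymbol\varepsilon-\langle h,f_\star\rangle_{H^s}$$
has conditional second moment at most $(\sigma^2+R^2)\Gamma^2$. Also $|\ell_n(f_\star)-\ell(f_\star)|\le R\Delta$, and $\|\psi\|_n^2$ has variance at most $R^4/n$. Combining these bounds with (D.1)–(D.3) gives $\mathbb E|\tilde\zeta-\zeta_j|\le C\kappa_n$.

**Step 4: The lower bound.** The pair $(0,f_I)$ from Step 5 of Appendix C gives the lower bound $cn^{-1/3}$ by the two-point inequality of Appendix F. In Lemma E.6(b), take $K$ of order $n^{1/(2s)}$, with a constant large enough that (F.3) bounds the total variation by $1/2$. The pair $(f_0,f_0+g_K)$ then gives the lower bound $cn^{-(s-1)/(2s)}$. ∎

## Appendix E. Supporting Lemmas

Write $g_0=\Pi_1g$ and $g_i=(\Pi_{2^i}-\Pi_{2^{i-1}})g$ for $i\ge1$. Put $b(g)=\sum_i2^{3i/2}\|g_i\|_2$. By the Cauchy–Schwarz inequality,
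$$b(g)^2\le C\|g\|_{H^s}^2\sum_{i:\,g_i\ne0}2^{i(3-2s)}.\tag{E.1}$$
For a function $u$ on the circle, let $V(u)$ be the supremum of $\sum_k|u(y_k)-u(x_k)|^2$ over finite families of non-overlapping arcs $[x_k,y_k]$. Then $V^{1/2}$ is a seminorm.

**Lemma E.1 (Monotone Arcs).** *If $Q$ has density $q\le D$ and $b(g)<\infty$, then for every $\delta>0$,*
$$\int(\partial g)^2dQ\le24D\delta\,b(g)^2+\delta^{-2}\|g\|_Q^2 .$$

*Proof.* The partial sums of $\sum_ig_i$ converge in $H^1$, so we may assume that $g$ is a trigonometric polynomial. Restrict it to a circle in direction $j$. Let $I$ be an arc between consecutive zeros of $g'$, and put $m_I=\max_I|g'|$.

Where $|g|>\delta m_I$, we have $(g')^2\le\delta^{-2}g^2$. On the rest of $I$, monotonicity gives
$$\int_{I\cap\{|g|\le\delta m_I\}}(g')^2q\le Dm_I\int_{I\cap\{|g|\le\delta m_I\}}|g'|\le2D\delta m_I^2 .$$
Since $g'$ vanishes at the ends of each arc, $\sum_Im_I^2\le V(g')$. It remains to prove that
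$$\int V(\partial g)\,dx_{-j}\le12\,b(g)^2,\tag{E.2}$$
where $V$ is taken in the variable $x_j$.

Let $u$ be a trigonometric polynomial of degree at most $K$ on the circle. On an arc of length at most $1/K$, its squared increment is at most $K^{-1}\int(u')^2$. On a longer arc,
$$\sup u^2\le K\int u^2+2\int|uu'|\le2K\int u^2+K^{-1}\int(u')^2 .$$
Summing over arcs gives $V(u)\le8K\|u\|_2^2+4K^{-1}\|u'\|_2^2\le12K\|u\|_2^2$. Thus $\int V(\partial g_i)\,dx_{-j}\le12\cdot2^{3i}\|g_i\|_2^2$, and Minkowski's inequality gives (E.2). ∎

For $K=2^J$, $\tau=K^{2-2s}$ and $0\le l\le J$, define
$$a=\max\{4s-6,\tfrac14\},\qquad \mu_l=K^{2+a}2^{-al}.$$
Let $\mathcal H_0=H^s$, and let $\mathcal H_l=\{g\in H^s:\Pi_{2^l}g=0\}$ for $l\ge1$.

**Lemma E.2 (High Frequencies).** *If $Q$ has density at most $D$, then for $0\le l\le J$ and $g\in\mathcal H_l$,*
$$\int(\partial g)^2dQ\le C\tau\|g\|_{H^s}^2+C\mu_l\|g\|_Q^2 .$$

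*Proof.* Normalize $\|g\|_{H^s}=1$. Put $r=2^{J-l}\ge1$ and $\delta=\mu_l^{-1/2}=K^{-1}r^{-a/2}$. If $s>3/2$, then (E.1) gives
$$\delta\,b(g)^2\le C\delta\,2^{l(3-2s)}=C\tau r^{2s-3-a/2}\le C\tau ,$$
and Lemma E.1 proves the claim.

If $1<s\le3/2$, let $K_1=Kr^{a/(2s)}$ and $v=\Pi_{K_1}g$. By (F.1),
$$\|\partial(g-v)\|_Q^2\le D\tau,\qquad\mu_l\|g-v\|_Q^2\le D\mu_lK_1^{-2s}=D\tau .$$
The function $v$ has at most $C(1+\log r)$ nonzero blocks. By (E.1),
$$\delta\,b(v)^2\le C\delta(1+\log r)K_1^{3-2s}=C\tau(1+\log r)\,r^{-3a(s-1)/(2s)}\le C\tau .$$
Apply Lemma E.1 to $v$ and use the triangle inequality. ∎

**Lemma E.3 (Sampling).** *Fix $\eta\in(0,1)$. There is a nonrandom set $A\subset\mathcal X$ with $P(A^c)\le Cn^{-1+\eta}$ such that, with probability at least $1-Cn^{-3}$,*
$$\int_Ag^2dP\le\frac Cn\big(|Sg|^2+\|g\|_{H^s}^2\big)\qquad\text{for all }g\in H^s .$$
*The constants may depend on $\eta$.*

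*Proof.* Put $\eta'=\eta/(d+1)$, and divide $\mathcal X$ into $\lceil n^{\eta'}\rceil^d$ equal cubes. Let $A$ be the union of the cubes with mass at least $n^{-1+\eta'}$. The bound on $P(A^c)$ follows by counting cubes.

Fix $0<\gamma<\min\{s-d/2,1/2\}$, so that $H^s$ embeds in the $\gamma$-Hölder functions. For $x\in A$, compare $g(x)$ with its $P$-average over the cube containing $x$. This gives
$$g(x)^2\le2n^{1-\eta'}\int_Ag^2dP+Cn^{-2\gamma\eta'}\|g\|_{H^s}^2\le Cn^{1-2\gamma\eta'}\Big(\int_Ag^2dP+\frac{\|g\|_{H^s}^2}n\Big).$$
Apply (F.4) on $\mathcal V_{K_2}$, with $K_2=n^{1/(2s-d)}$ and $q(v)=\|v\|_{H^s}^2/n$. The dimension of this space is polynomial in $n$. With the required probability, therefore,
$$\int_Av^2dP\le2\|v\|_n^2+\|v\|_{H^s}^2/n\qquad\text{for all }v\in\mathcal V_{K_2}.$$
Take $v=\Pi_{K_2}g$. By (F.2), $\|g-v\|_\infty^2\le C\|g\|_{H^s}^2/n$, and the claim follows. ∎

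**Lemma E.4 (Factorization).** *Let $\mathcal H$ and $E$ be real Hilbert spaces, and let $T:\mathcal H\to E$ and $S:\mathcal H\to\mathbb R^n$ be bounded linear maps. Let $\mathcal H_l$ be subspaces of codimension $m_l$, with $\mathcal H_0=\mathcal H$. Suppose that, for some $\beta_0>0$ and $\nu_l\ge0$,*
$$\|Tg\|^2\le\beta_0\|g\|^2+\nu_l|Sg|^2\qquad\text{for all }g\in\mathcal H_l .$$
*Then there is a linear map $W:\mathbb R^n\to E$ with $\|T-WS\|^2\le2\beta_0$ such that, for each $l$, at most $m_l$ eigenvalues of $W^*W$ exceed $\nu_l$.*

*Proof.* Consider the bounded quadratic form $\Phi(g)=\|Tg\|^2-2\beta_0\|g\|^2$. The case $l=0$ gives $\Phi(g)\le-\beta_0\|g\|^2$ on $\ker S$. By the Lax–Milgram theorem, $\mathcal H=\ker S\oplus\mathcal G$, where $\mathcal G$ is the $\Phi$-orthogonal complement of $\ker S$.

The map $S$ is a bijection from $\mathcal G$ onto its range. Define a symmetric matrix $B$ by $(Sv)^\top B(Sv)=\Phi(v)$ for $v\in\mathcal G$, with $B=0$ on the orthogonal complement of the range. Let $B_+$ be its positive part. Since $\Phi\le0$ on $\ker S$,
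$$\|Tg\|^2\le2\beta_0\|g\|^2+|B_+^{1/2}Sg|^2\qquad\text{for all }g\in\mathcal H.\tag{E.3}$$

Suppose that more than $m_l$ eigenvalues of $B_+$ exceed $\nu_l$. Then $\Phi(v)>\nu_l|Sv|^2$ for all nonzero $v$ in a subspace of $\mathcal G$ of dimension greater than $m_l$. That subspace contains a nonzero element of $\mathcal H_l$, which contradicts the hypothesis.

We finish with the argument of Douglas (1966). By (E.3), the map $(\sqrt{2\beta_0}\,g,\ B_+^{1/2}Sg)\mapsto Tg$ is a contraction on a subspace of $\mathcal H\oplus\mathbb R^n$. Extend it to a contraction $(x,y)\mapsto U_1x+U_2y$ on the whole space, and put $W=U_2B_+^{1/2}$. Then $T-WS=\sqrt{2\beta_0}\,U_1$ and $W^*W\preceq B_+$. ∎

**Lemma E.5 (Recovery of the Derivative).** *Suppose that $K^{2+a}\le C'n\tau$ and $K^d\le C'n^{1-\eta}\tau$ for fixed $C'$ and $\eta\in(0,1)$. With probability at least $1-Cn^{-3}$, we have $\|u\|_P^2\le2[u]_n^2$ for all $u\in\mathcal V_K$, and there is $W$ with*
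$$\beta(W)\le C\tau,\qquad
\operatorname{tr}M_W\le\frac{CK^{2+a}}n\sum_{l=0}^{J-1}2^{l(d-a)},\qquad
\|M_W\|_F\le\frac{CK^{2+a}}n\Big(\sum_{l=0}^{J-1}2^{l(d-2a)}\Big)^{1/2}.$$
*The constants may depend on $C'$ and $\eta$.*

*Proof.* Apply (F.4) on $\mathcal V_K$ with the set $\mathcal X$ and $q(u)=\tau\|u\|_2^2$. By (F.2), we may take $\Lambda=CK^d/\tau\le Cn^{1-\eta}$. With the required probability,
$$\tfrac12\big(\|u\|_P^2+\tau\|u\|_2^2\big)\le[u]_n^2\le\tfrac32\big(\|u\|_P^2+\tau\|u\|_2^2\big)\qquad\text{for all }u\in\mathcal V_K .$$
Intersect this event with that of Lemma E.3, and let $A$ be the set from that lemma. By (F.2),
$$\int_{A^c}(Tg)^2dP\le CP(A^c)K^d\|g\|_{H^s}^2\le C\tau\|g\|_{H^s}^2 .$$
Let $g\in\mathcal H_l$. Use (F.1), then Lemma E.2 for the restriction of $P$ to $A$, and then Lemma E.3:
$$\begin{aligned}
[Tg]_n^2&\le3\int_A(\partial g)^2dP+C\tau\|g\|_{H^s}^2\\
&\le C\tau\|g\|_{H^s}^2+C\mu_l\int_Ag^2dP\\
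&\le C\tau\|g\|_{H^s}^2+\frac{C\mu_l}n|Sg|^2 .
\end{aligned}$$
The last line also uses $\mu_l\le K^{2+a}\le C'n\tau$.

Apply Lemma E.4 with $E=(\partial\mathcal V_K,[\cdot]_n)$, $\beta_0=C\tau$ and $\nu_l=C\mu_l/n$ for $l<J$. Since $T=0$ on $\mathcal H_J$, we may take $\nu_J=0$. The codimensions are $m_0=0$ and $m_l=(2^{l+1}+1)^d$ for $l\ge1$.

Order the eigenvalues of $M_W=W^*W$ decreasingly. Those with index in $(m_l,m_{l+1}]$ are at most $C\mu_l/n$, and those beyond $m_J$ vanish. Summing the eigenvalues and their squares gives the result. ∎

**Lemma E.6 (Unfavorable Designs).**

*a. There is $w\in(0,1)$ with the following property. Take any family of disjoint intervals $I=(z-h,z+h)\subset(-w,w)$, each with a number $0<\delta\le h/2$. Then there are a positive density satisfying Assumption 1 and functions $f_I$ satisfying Assumption 2 such that*
$$\|f_I\|_P^2\le C\delta^3,\qquad \partial f_I=ch^{s-1}\ \text{ on a set of $P$-measure }\delta .$$

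*b. There is a function $f_0$ with the following property. For each positive multiple $K$ of $\pi$, there are an admissible $P$ and a function $g_K$ such that $f_0$ and $f_0+g_K$ satisfy Assumption 2, and*
$$\|g_K\|_P\le CK^{-s},\qquad\int\partial g_K\,dP\ge cK^{1-s},\qquad\mathcal T_j[f_0+g_K]-\mathcal T_j[f_0]\ge cK^{1-s}.$$

*Proof.* a. Choose $w$ with $2^d(1-w)D\ge1$. For each $I$, let the density equal $2^{-d}$ where $|x_j-z|\le\delta$, and $2^{-d}\delta^3$ at the other points with $x_j\in I$. Spread the remaining mass uniformly over the rest of $\mathcal X$. That set has volume at least $2^d(1-w)$, so the density is at most $D$.

Let $\phi$ be smooth and supported in $(-1,1)$, with $\phi(x)=x$ for $|x|\le1/2$. Put $f_I=th^s\phi((x_j-z)/h)$. For a small fixed $t$, this function satisfies Assumption 2. The slab $|x_j-z|\le\delta$ has mass $\delta$, and on it $\partial f_I=th^{s-1}$ and $|f_I|\le t\delta$. The rest of the support of $f_I$ has mass at most $\delta^3$.

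b. Let $\chi$ be smooth, supported in $(-\pi,\pi)$ and equal to one on $[-1,1]$. For a small fixed $t$, put
$$f_0=t\chi(x_j)x_j,\qquad g_K=tK^{-s}\chi(x_j)\sin(Kx_j).$$
Use the density $2^{-d}(1+\lambda\cos Kx_j)$ with $\lambda=\min\{1/2,\,2^dD-1\}$. Then $\int\partial g_K\,dP=t\lambda K^{1-s}/2$. The difference between the two values of $\mathcal T_j$ is at least $2t$ times this quantity. ∎

## Appendix F. Key Inequalities

**Fourier truncation.** For $K\ge1$ and $s\ge1$, Parseval's identity gives
$$\|g-\Pi_Kg\|_2\le K^{-s}\|g\|_{H^s},\qquad\|\partial(g-\Pi_Kg)\|_2\le K^{1-s}\|g\|_{H^s}.\tag{F.1}$$
For $s>d/2$ and $u\in\mathcal V_K$, the Cauchy–Schwarz inequality gives
$$\|g-\Pi_Kg\|_\infty\le CK^{d/2-s}\|g\|_{H^s},\qquad\|u\|_\infty^2\le CK^d\|u\|_2^2.\tag{F.2}$$

**Two-point bounds** (Tsybakov, 2009, Chapter 2). Suppose the error density $\pi_0$ satisfies $\sqrt{\pi_0}\in H^1(\mathbb R)$. The Hellinger distance between $\pi_0$ and its shift by $t$ is at most $|t|\,\|(\sqrt{\pi_0})'\|_{L^2(\mathbb R)}$. The laws of the sample under two targets $f$ and $\tilde f$ therefore satisfy
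$$\mathrm{TV}\le C_{\pi_0}\sqrt n\,\|f-\tilde f\|_P.\tag{F.3}$$
The two error probabilities of any test between these laws sum to at least $1-\mathrm{TV}$. Any estimator of $\zeta_j$ has mean absolute error at least $\frac14(1-\mathrm{TV})\,|\mathcal T_j[f]-\mathcal T_j[\tilde f]|$ under one of them.

**Matrix Chernoff inequality.** Let $\mathcal V$ be an $m$-dimensional space of functions, $q$ a positive definite quadratic form on it, and $A$ a measurable set. Put $\mathcal N(v)=\int_Av^2dP+q(v)$, and suppose that $\sup_Av^2\le\Lambda\,\mathcal N(v)$ on $\mathcal V$. Then, with probability at least $1-2m\exp\{-n/(10(\Lambda+1))\}$,
$$\tfrac12\mathcal N(v)\le\frac1n\sum_iv(X_i)^2\mathbf 1_A(X_i)+q(v)\le\tfrac32\mathcal N(v)\qquad\text{for all }v\in\mathcal V.\tag{F.4}$$
This is Theorem 1.1 of Tropp (2012), applied to the forms $n^{-1}\{v(X_i)^2\mathbf 1_A(X_i)+q(v)\}$ in an $\mathcal N$-orthonormal basis. Their matrices are independent and positive semidefinite, have norm at most $(\Lambda+1)/n$, and have expectations that sum to the identity.

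## Appendix G. Table of Notation

| Notation | Description |
|---|---|
| $\mathcal T_j$, $\mathcal T_j^R$, $\zeta_j$ | Gradient functional, its clipped version, and its value at $f_\star$ |
| $D$, $R$ | Bounds on the design density and on the target |
| $\mathcal V_K$, $\Pi_K$ | Trigonometric polynomials of degree at most $K$, and the projection onto them |
| $S$, $T$ | Evaluation at the sample points, and the truncated derivative |
| $\tau$, $[\cdot]_n$ | Truncation level $K^{2-2s}$, and the regularized empirical norm |
| $\beta(W)$, $M_W$ | Worst-case squared bias and Gram matrix of the linear map $W$ |
| $\rho_n$, $\kappa_n$ | Detection boundary and estimation rate |
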